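# Multifractal states and critical level statistics on a Cayley tree of random-matrix grains: exact solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a tight-binding model of bounded degree: a finite Cayley tree with branching number $K$, whose vertices are grains of $K+1$ sites joined by single bonds. The grains are drawn from the real or complex Cauchy random-matrix ensemble, and no parameter depends on the system size. We prove that this model has an ergodic transition on the line $\lambda=\frac12\ln K$, where $\lambda$ is an explicit Lyapunov exponent. For $\lambda>\frac12\ln K$ typical eigenfunctions are localized and the levels are Poissonian. The region $\lambda<\frac12\ln K$ is non-empty for $K\ge3$ in the complex case and $K\ge8$ in the real case. There typical eigenfunctions are multifractal, with $D_1=1-2\lambda/\ln K$, and we find all their fractal dimensions. In the same region the levels converge to a point process with level repulsion and linearly growing number variance. Its compressibility, averaged over the logarithm of the window size, is exactly $1-D_1$, as Bogomolny and Giraud conjectured for critical systems. The one-step replica symmetry breaking formula of Altshuler, Ioffe and Kravtsov is exact at the root of the tree.

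## I. Introduction

At an Anderson transition the eigenfunctions are believed to be multifractal. The levels are believed to repel as in a metal, while their number variance grows linearly as in an insulator [1]. Bogomolny and Giraud [2] conjectured that the slope $\chi$ of this growth and the information dimension $D_1$ (normalized to 1 in a metal) obey
$$\chi+D_1=1. \tag{1}$$

Work on many-body localization has raised the question whether such extended, non-ergodic states can fill a whole phase. Altshuler, Ioffe and Kravtsov (AIK) [3] argued that they do on the Bethe lattice. They treated the cavity equations [4] as a directed polymer with one-step replica symmetry breaking (RSB). They found that the RSB solution merges with the replica-symmetric one when the Lyapunov exponent equals $\frac12\ln K$, and they identified the exponent of the typical local density of states with $D_1$.

For the usual Anderson model this picture has met two obstacles. On random regular graphs the numerical evidence favours ergodic extended states [5]. On the finite Cayley tree, Aizenman and Warzel [6] proved, under a regularity assumption, that the levels are Poissonian at every disorder strength. On the other hand, for a Cayley tree of metallic grains, non-rigorous sigma-model calculations give an ergodic transition at the root [7] and multifractality near the boundary [8].

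Here we solve a granular model rigorously. We locate its ergodic transition and show that on one side of it lies a whole phase with the properties expected at a critical point. In this phase we determine the multifractal spectrum of typical eigenfunctions, construct the limiting level process, and prove Eq. (1) for the logarithmic average of $\chi$. To our knowledge, no such description had been proved for a short-range Hamiltonian with size-independent parameters.

Two facts drive the solution. At a real energy the wave intensity is exactly a multiplicative cascade (Sec. IV). Moreover, each generation of the tree adds to the number variance a term whose integral is fixed by analyticity (Sec. IX).

## II. The model

Fix $K\ge2$, $W>0$ and $\beta\in\{1,2\}$. Take a rooted tree with $L$ generations, in which the children of $x$ are $x1,\dots,xK$. Each vertex $x$ is a grain with sites $(x,0),\dots,(x,K)$. A bond joins $(x,j)$ to $(xj,0)$. The root site $o=(\emptyset,0)$ and $K^L$ *boundary sites* have no bond. The number of sites is $N=(K+1)(K^L-1)/(K-1)$. The Hamiltonian is
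$$H=H_0+W\bigoplus_x h_x , \tag{2}$$
where $H_0$ is the adjacency matrix of the bonds.

The $h_x$ are independent real symmetric ($\beta=1$) or Hermitian ($\beta=2$) matrices with density proportional to
$$\det(1+h^2)^{-\beta K/2-1}.$$
Equivalently, $U=(i+h)(i-h)^{-1}$ belongs to the circular orthogonal or unitary ensemble. This is the Cauchy ensemble of Brouwer [9]. It has the scattering statistics of a large Gaussian grain with $K+1$ point contacts.

For an energy $E$ put $\xi=E+iW$ and
$$T=\frac{4W^2}{|\xi^2-1|^2}=\frac{4W^2}{(E^2+W^2-1)^2+4W^2}.$$
For $-\beta/2<q<1+\beta/2$ define
$$I_q=\frac{\Gamma(\frac\beta2+q)\,\Gamma(\frac\beta2+1-q)}{\Gamma(\frac\beta2)\,\Gamma(\frac\beta2+1)}\;P_{-q}\!\left(\frac2T-1\right),\qquad \kappa(q)=\ln(KI_q), \tag{3}$$
where $P_{-q}$ is the Legendre function. Then $I_q=I_{1-q}$ and $I_0=I_1=1$. Set
$$\lambda=-\tfrac12 I_0'=\frac1\beta-\frac12\ln T,\qquad D=1-\frac{2\lambda}{\ln K}. \tag{4}$$

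One always has $D<1$. The condition $D>0$ reads $KT>e^{2/\beta}$, that is,
$$|E^2+W^2-1|<2W\sqrt{Ke^{-2/\beta}-1}.$$
This is the region between two circular arcs in the $E$–$W$ plane. It is non-empty for $K\ge3$ if $\beta=2$ and for $K\ge8$ if $\beta=1$.

We will see that $I_q$ is the $q$-th moment of a positive random variable. Thus $\kappa$ is strictly convex, and it diverges at both ends of its domain. The equation $q\kappa'(q)=\kappa(q)$ therefore has two roots $q_-<0<q_+$. Let
$$F(q)=\kappa(q)\ \text{ on }[q_-,q_+],\qquad F(q)=q\,\kappa(q_\pm)/q_\pm\ \text{ beyond }q_\pm .$$
Since $\kappa'(1)=2\lambda$, the condition $D>0$ is equivalent to $q_+>1$.

Three standard facts are checked in Appendix C.

* Almost surely the spectrum is simple and no eigenfunction vanishes at any site.
* The mean density of levels is $\nu(E)K^L+O(1)$, with $\nu$ positive, bounded and continuous.
* The number $\mathcal N$ of levels in an interval of length $\eta$ obeys the Wegner and Minami bounds
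$$\mathbb E\,\mathcal N\le CN\eta,\qquad \mathbb E\,\mathcal N(\mathcal N-1)\le C(N\eta)^2. \tag{5}$$

All constants, including those implied by $\asymp$, are independent of $L$ and locally uniform in $E$.

## III. Results

Let $G(z)=(H-z)^{-1}$. Following AIK, we define a spectral fractal dimension through the typical value of $\operatorname{Im}G_{aa}$ at broadening $1/N$.

**Theorem 1 (local density of states).** *Fix $E$. As $L\to\infty$, in probability,*
$$\frac{\ln \operatorname{Im}G_{aa}(E+i/N)}{\ln N}\to\begin{cases}D_{\rm root}-1,& a=o,\\ \max(D,0)-1,& a\text{ a boundary site},\end{cases}$$
*where*
$$D_{\rm root}=\frac{\max(\Lambda,0)}{\ln K},\qquad \Lambda=F(1)=\min_{0<m\le1}\frac{\ln (KI_m)}{m}. \tag{6}$$
*In particular, $D_{\rm root}=1$ if and only if $\lambda\le\frac12\ln K$, and $D_{\rm root}>0$ if and only if $KI_{1/2}>1$.*

Let $\psi_n$ be the normalized eigenfunctions and $E_n$ their energies. Write $a'$ for the site bonded to $a$, with $\psi(a')=0$ if there is none. The *envelope* of $\psi$ is
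$$w(a)=|\psi(a)|^2+|\psi(a')|^2 .$$
For $q\ge0$ one has $\sum_a w(a)^q\asymp\sum_a|\psi(a)|^{2q}$.

A property holds for *typical* eigenfunctions in an energy region if, for each bounded Borel subset $B$ of the region, the expected number of exceptions with $E_n\in B$ is $o(N)$. Exponents are evaluated at $E=E_n$.

**Theorem 2 (eigenfunctions).** *Let $\varepsilon>0$.*

*(a) In the region $D>0$, for every real $q$, typical eigenfunctions satisfy*
$$N^{-\tau(q)-\varepsilon}\le\sum_a w(a)^q\le N^{-\tau(q)+\varepsilon},\qquad \tau(q)=q-\frac{F(q)}{\ln K}.$$

*(b) At all energies, the entropy $-\sum_a|\psi(a)|^2\ln|\psi(a)|^2$ of typical eigenfunctions is within $\varepsilon\ln N$ of $D_1\ln N$, where $D_1=\max(D,0)$.*

*(c) Let $B$ be a bounded Borel subset of $\{D<0\}$. There is a constant $M$ such that, for large $L$, each eigenfunction with $E_n\in B$ has weight at least $1-\varepsilon$ on some $M$ sites, apart from exceptions whose expected number is at most $\varepsilon N$.*

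On $(q_-,q_+)$ we have $\tau(q)=q-1-\log_K I_q$. This function is strictly concave, so the states in (a) are multifractal. Let $f(\alpha)$ be its Legendre transform. The symmetry $I_q=I_{1-q}$ gives the duality $f(\alpha)=f(2-\alpha)+\alpha-1$ wherever both sides are defined. It also gives $\alpha_0=\tau'(0)=2-D$.

**Theorem 3 (levels).** *Fix $E$ and put $\nu_L=\nu(E)K^L$. As $L\to\infty$, the points $\nu_L(E_n-E)$ converge in law to a stationary point process $\Xi$ of unit intensity, which depends only on $K$, $\beta$ and $T$. If $D\le0$, it is the Poisson process. If $D>0$, it has the following two properties.*

*(a) Level repulsion: for some $p>1$,*
$$\mathbb P(\Xi[0,s]\ge2)=O(s^{1+p})\qquad(s\to0).$$

*(b) Linear number variance:*
$$\operatorname{Var}\Xi[0,s]=s\,\chi(s)+O(\sqrt s)\qquad(s\to\infty).$$
*Here $\chi$ is continuous and positive, $\chi(Ks)=\chi(s)$, and*
$$\bar\chi:=\frac1{\ln K}\int_1^K\chi(s)\,\frac{ds}s=\frac{2\lambda}{\ln K}=1-D_1 . \tag{7}$$

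## IV. Cavity equations and the exact cascade

Let $g_x$ be the Green's function at $(x,0)$ of the subtree rooted at $x$, and let $g=g_\emptyset$. Words $y$ of length $|y|=L$ label the boundary sites, and we put $g_y=0$ for them.

Fix a real $E$ and take $\psi=G(E)\delta_o$. Give $o$ a fictitious partner $o'$ with $\psi(o')=-1$. Across the bond above each grain, $\psi(x,0)=-g_x\,\psi((x,0)')$. Inside the grain $x$ we therefore have $h_x\psi=\operatorname{diag}(\theta_0,\dots,\theta_K)\psi$, where
$$W\theta_0=E+1/g_x,\qquad W\theta_j=E+g_{xj}.$$
Put $\varphi_a=2\arctan\theta_a$ and $v=(h_x+i)\psi$. The cavity equation becomes
$$U_x\operatorname{diag}(e^{i\varphi_0},\dots,e^{i\varphi_K})\,v=v. \tag{8}$$

For a real diagonal matrix $\alpha$, the matrix $Ue^{i\alpha}$ is conjugate by a diagonal unitary to $e^{i\alpha/2}Ue^{i\alpha/2}$, which has the law of $U$. We call this *rotation invariance*.

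**Lemma 1.** *Fix $\varphi_1,\dots,\varphi_K$. Almost surely Eq. (8) determines $\varphi_0$ modulo $2\pi$ and $v$ up to a factor. The phase $\varphi_0$ is uniform and independent of the ratios $|v_j|^2/|v_0|^2$. These are jointly distributed as $\gamma_j/\gamma_0$, for independent Gamma variables of shape $\beta/2$ ($j\ge1$) and $\beta/2+1$ ($j=0$).*

The proof is in Appendix A. Define the *phase* of the subtree $x$ by
$$\Phi_x=2\arctan\frac{E+g_x}{W},$$
so that $\varphi_j=\Phi_{xj}$ in Eq. (8). Eliminating $g_x$ shows that $e^{i\Phi_x}$ is the image of $Y=e^{-i\varphi_0}$ under an automorphism of the unit disc:
$$e^{i\Phi_x}=e^{i\vartheta}\,\frac{Y-\bar\rho}{1-\rho Y}. \tag{9}$$
The constants $\vartheta$ and $\rho$ depend smoothly on $E$. The point $Y=0$ corresponds to $g_x=-1/\xi$. This gives $|\rho|=\big||\xi|^2-1\big|/|\xi^2-1|$, so $1-|\rho|^2=T$.

Define the *intensity*
$$J(a)=|\psi(a')-\xi\psi(a)|^2=W^2|v_a|^2 .$$
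The ratio $\psi(a')/\psi(a)$ is real, so $J\asymp w$. Across the bond above $x$ the intensity is multiplied by
$$\omega_x=\frac{|1+\xi g_x|^2}{|\xi+g_x|^2}=-\frac{d\Phi_x}{d\varphi_0}=\frac{T}{|1-\rho Y|^2}.$$
This factor is bounded above and below. From $(x,0)'$ to $(x,j)$ the intensity is multiplied by
$$A_{x,j}=\omega_x|v_j|^2/|v_0|^2 .$$

The law in Lemma 1 does not depend on $\varphi_1,\dots,\varphi_K$. We can thus apply the lemma grain by grain, starting from the boundary. Laplace's integral gives $\mathbb E\,\omega^q=P_{-q}(2/T-1)$, and we obtain the following.

**Proposition 1.** *The vectors $(A_{x,1},\dots,A_{x,K})$ are independent and identically distributed, with $\mathbb E A^q=I_q$ and $\mathbb E\ln A=-2\lambda$. The field $X=J/J(o)$ on the sites of the tree is independent of $g$. The variable $-1/g$ is Cauchy with centre $E$ and width $W$.*

Let $\Pi_y$ be the product of the weights $A$ along the path from the root to $y$. Then
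$$\sum_aX(a)^q\asymp Z_L(q):=\sum_{|y|\le L}\Pi_y^q . \tag{10}$$

## V. Increment $\Lambda$ and the spectral fractal dimension

Eq. (10) is the partition function of a directed polymer on a tree [10]. We use Biggins' theorem [11]. For $q$ in the domain of $\kappa$, the martingale $e^{-\ell\kappa(q)}\sum_{|y|=\ell}\Pi_y^q$ converges almost surely. Its limit is positive if $q_-<q<q_+$ and zero otherwise. It follows that for all real $q$, almost surely,
$$\frac1\ell\ln\sum_{|y|=\ell}\Pi_y^q\to F(q). \tag{11}$$
Beyond $q_\pm$, the lower bound in Eq. (11) comes from convexity in $q$. The upper bound comes from $\sum\Pi^q\le(\sum\Pi^m)^{q/m}$ for $q/m\ge1$.

Write $\mathcal M_\ell=K^{-\ell}\sum_{|y|=\ell}\Pi_y$. If $D\le0$, then $\mathcal M_\ell\to0$. If $D>0$, fix $p\in(1,1+\beta/2)$ with $K^{1-p}I_p<1$. Independent centred variables obey $\mathbb E|\sum\zeta_k|^p\le2\sum\mathbb E|\zeta_k|^p$ for $1\le p\le2$ [12]. Hence
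$$\mathbb E|\mathcal M_{\ell+1}-\mathcal M_\ell|^p\le C(K^{1-p}I_p)^\ell . \tag{12}$$
So $\mathcal M_\ell\to\mathcal M_\infty>0$ in $L^p$, locally uniformly in $E$, and $Z_L(1)/N$ is bounded in $L^p$.

**Proof of Theorem 1.** We have $g'(E)=\|\psi\|^2\ge g^2$ and
$$1+g'(E)\asymp J(o)\,Z_L(1). \tag{13}$$
The laws of $g$ and $J(o)$ do not depend on $L$. By Eq. (11), $\ln g'(E)/\ln N\to D_{\rm root}$ in probability. If $r$ is the distance from $E$ to the spectrum, then
$$\frac{r^2}{r^2+\eta^2}\,\eta g'(E)\le\operatorname{Im}g(E+i\eta)\le\eta g'(E).$$
For $\eta=1/N$ the ratio $\eta/r$ is tight by Eq. (5). This proves the claim at the root. The criteria after Eq. (6) hold because $\kappa(m)/m$ decreases up to $m=q_+$ and $I_m$ is smallest at $m=\frac12$.

The law of a grain is invariant under permutations of its sites. Hence Sec. IV applies equally to the tree re-rooted at a boundary site. That tree is a chain of $L$ grains, of which the $m$-th carries $K-1$ full subtrees with $m-1$ generations.

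By the law of large numbers, the weight at the entrance of these subtrees is $e^{-2\lambda m+o(L)}$, uniformly in $m\le L$ with probability tending to one. By Markov's inequality their partition functions are at most $K^me^{o(L)}$. If $D>0$, this bound is attained at $m=L$, by Eq. (11). The total is $N^{\max(D,0)+o(1)}$, and we finish as before. ∎

## VI. Multifractal spectrum of the eigenfunctions

We pass from Green's functions to eigenfunctions by spectral averaging [13]. For $\psi_n$ define $J$ as above, with $E=E_n$ and $\psi_n(o')=0$, and put $X_n=J/J(o)$.

**Lemma 2.** *For every Borel function $\mathcal F\ge0$,*
$$\mathbb E\sum_n|\psi_n(o)|^2\mathcal F(E_n,X_n)=\int\frac{W\,dE}{\pi|\xi|^2}\;\mathbb E\,\mathcal F(E,X).$$

**Proof.** It suffices to treat $\mathcal F$ that is bounded, continuous and compactly supported in $E$. Add a potential $t$ at $o$, and set $\psi(o')=t\psi(o)$ in the definition of $J(o)$. The eigenvalues now solve $t=-1/g(E)$. The eigenfunctions are proportional to $G(E)\delta_o$, and $|\psi(o)|^{-2}=\frac{d}{dE}(-1/g)$.

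Let $\mathcal L(t)$ be the left side of the lemma for this operator. For a test function $b$, changing variables from $t$ to $E$ gives
$$\int b(t)\mathcal L(t)\,dt=\int \mathbb E\big[b(-1/g)\,\mathcal F(E,X)\big]\,dE .$$
By Proposition 1, for almost every $t$,
$$\mathcal L(t)=\int\frac{W\,dE}{\pi|\xi-t|^2}\,\mathbb E\,\mathcal F(E,X).$$
Both sides are continuous at $t=0$. ∎

Normalization gives $|\psi_n(o)|^{-2}\asymp\sum_aX_n(a)$. Hence, for bounded $B$,
$$\mathbb E\sum_{E_n\in B}\mathcal F(E_n,X_n)\le C\int_B\mathbb E\big[Z_L(1)\,\mathcal F(E,X)\big]\,dE . \tag{14}$$

**Proof of Theorem 2.** For an eigenfunction, $\sum w^q\asymp\sum X_n^q/(\sum X_n)^q$. Suppose $D>0$. Then $F>0$ everywhere, because $\kappa\ge\kappa(\frac12)\ge\ln K-\lambda>0$. Also $F(1)=\ln K$. By Eqs. (10) and (11), the same ratio for the field $X$ is $N^{-\tau(q)+o(1)}$ in probability.

Take for $\mathcal F$ the indicator that the exponent deviates from this value by more than $\varepsilon/2$. Since $Z_L(1)/N$ is uniformly integrable, the integrand in Eq. (14) is $o(N)$ for each $E$. It is $O(N)$ uniformly on $B$, so dominated convergence proves (a).

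The entropy lies between the Rényi entropies of orders $1\pm\delta$. Since $\tau(1)=0$ and $\tau'(1)=D$, part (b) follows for $D>0$.

Now let $D\le0$. By Eq. (14),
$$\mathbb E\sum_{E_n\in B}\ \sum_{a:\,w(a)<1/t}|\psi_n(a)|^2\le C\int_B\sum_{|y|\le L}\mathbb E\big[\Pi_y\,\mathbf 1\{Z_L(1)>ct\,\Pi_y\}\big]\,dE. \tag{15}$$
We use the change of measure of Lyons [11]. Under the probability $\Pi_y\,d\mathbb P$ the weights on the path to $y$ are i.i.d., with mean logarithm $\mathbb E[A\ln A]=2\lambda$. The grains off the path keep their law.

Let $k=L-|y|$, and sort all vertices by their last common ancestor with $y$. This gives
$$Z_L(1)/\Pi_y=\sum_{m=k}^Le^{-S_{m-k}}R_m .$$
Here $S$ is a random walk with drift $2\lambda$, and $R_m$ is the contribution of the vertices that leave the path at height $m$. It is built from sibling weights of fixed law and partition functions of mean $O(K^m)$. By Borel–Cantelli, $R_m\le K^me^{o(m)}$.

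The right side is thus a partial sum of a series whose law depends on $k$ but not on $L$. For $D<0$ the series converges. For $D=0$ its partial sums are $e^{o(L)}$. There are $K^{L-k}$ vertices with a given $k$.

For $D<0$, Eq. (15) is therefore an arbitrarily small multiple of $N$ once $t$ is large. At most $2t$ sites have $w\ge1/t$, so Markov's inequality gives (c). For $D\le0$ and $t=N^{\varepsilon/2}$, Eq. (15) is $o(N)$. This gives the rest of (b). ∎

## VII. The limiting level process

### A. The Poisson phase

For $D\le0$ we follow the divisibility argument of Ref. [6]. Since $\mathcal M_\ell\to0$, Eq. (13) gives $g'(E)/N\to0$ in probability. For $E'=E+s/\nu_L$,
$$|g(E')-g(E)|\le|E'-E|\,g'(E)\Big(1+\frac{|E'-E|}{\operatorname{dist}(E',\operatorname{spec}H)}\Big),$$
which tends to zero in probability by Eq. (5). The same holds for $g_y$ with $|y|=\ell$ fixed.

Compare the number of levels of $H$ below $E'$ with the sum of these numbers over the $K^\ell$ subtrees. The difference is the number of negative eigenvalues of the Schur complement $H_{\rm top}-E'-\operatorname{diag}(g_y(E'))$, where $H_{\rm top}$ acts on the first $\ell$ generations. At $E'=E$ this matrix is almost surely invertible, and its law does not depend on $L$. With probability tending to one, the difference is therefore the same at $E$ and at $E'$.

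The rescaled levels are thus asymptotically a superposition of $K^\ell$ independent processes. Each has intensity $K^{-\ell}$ and, by Eq. (5), second factorial moment $O(K^{-2\ell})$. Letting $\ell\to\infty$ gives the Poisson process.

### B. Recursion for the phase

Choose $\Phi_x(E)$ continuous in $E$. It is increasing, and it lies in $\pi+2\pi\mathbb Z$ exactly at the levels of the subtree. The function $e^{i\Phi_x}$ extends analytically to the upper half-plane, with modulus at most one.

Eqs. (8) and (9) define a random map $\Psi$ with $\Phi_x=\Psi(\Phi_{x1},\dots,\Phi_{xK})$. For $\Theta\in\mathbb C^K$ put
$$d(\Theta)=\frac{\det\big(1-U\operatorname{diag}(\rho,\Theta_1,\dots,\Theta_K)\big)}{1-\rho U_{00}} .$$
This polynomial has no zeros in the open unit polydisc. Let $u=\ln d$ with $u(0)=0$, extended continuously to the boundary points where $d\ne0$.

**Lemma 3.** *(i) Wherever $d(e^{i\varphi})\neq0$,*
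$$\Psi(\varphi)=\sum_j\varphi_j-2\operatorname{Im}u(e^{i\varphi})+\text{const},\qquad\partial_j\Psi=A_j .$$

*(ii) For each $\Theta$ in the closed polydisc, $\mathbb E\,u(\Theta)=0$ and $|\operatorname{Im}u(\Theta)|\le K\pi/2$. Each moment of $|u(\Theta)|$ is bounded uniformly in $\Theta$.*

*(iii) For each $\varphi$, $\mathbb E[A_j\operatorname{Re}u(e^{i\varphi})]=-2\lambda$.*

*(iv) A fixed continuous curve in $\mathbb R^K$ with nondecreasing coordinates almost surely avoids the zeros of $d(e^{i\varphi})$.*

The proof is in Appendix B. Since $\mathbb EA_j=1$, changing one coordinate at a time gives
$$\mathbb E|\Psi(\varphi)-\Psi(\tilde\varphi)|\le\sum_j|\varphi_j-\tilde\varphi_j| . \tag{16}$$

The map $\Psi$ depends on $E$ only through Eq. (9). Its derivative in $E$ is $e_x=2W(1+g_x^2)/|\xi+g_x|^2$, which is bounded. Iterating the chain rule,
$$\frac{d\Phi_\emptyset}{dE}=\frac{2W(1+g')}{|\xi+g|^2}=\sum_{|y|\le L}\Pi_ye_y . \tag{17}$$
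The mean of Eq. (17), divided by $K^L$, converges locally uniformly to a continuous function of $E$. That function is $2\pi\nu$, because the number of levels in an interval differs from the increment of $\Phi_\emptyset/2\pi$ by at most one.

### C. Convergence in the multifractal phase

From here to the end of Sec. IX, $D>0$. Put
$$\Phi_L(s)=\Phi_\emptyset(E+s/\nu_L),\qquad\Delta_L(s)=\Phi_L(s)-\Phi_L(0).$$
A dot denotes $d/ds$. Phase processes that differ by a constant multiple of $2\pi$ are identified.

The variables $e_y$ of one generation are i.i.d. and independent of the earlier generations. Applying the inequality behind Eq. (12) to $e_y-\mathbb Ee_y$, we find $\dot\Phi_L(0)\to2\pi\mathcal M_\infty$ in $L^p$, when all $L$ are realized on one cascade. In particular, the pair $(e^{i\Phi_L(0)},\dot\Phi_L(0))$ converges in law.

*Linearization.* We claim that
$$\epsilon(s):=\limsup_{L\to\infty}\mathbb E|\Delta_L(s)-s\dot\Phi_L(0)|=o(|s|)\qquad(s\to0). \tag{18}$$
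With probability $1-O(\sqrt{|s|})$ there is no level within $\sqrt{|s|}/\nu_L$ of $E$. In that case $g'$ changes by a factor $1+O(\sqrt{|s|})$ between $E$ and $E+s/\nu_L$, and $g$ changes by $O(|s|g'(E)/\nu_L)$. The variable $g'(E)/\nu_L$ is tight. By Eq. (17), $\Delta_L(s)/(s\dot\Phi_L(0))\to1$ in probability as $s\to0$, uniformly in $L$.

Uniform integrability now gives $\sup_L\mathbb E(\dot\Phi_L(0)-\Delta_L(s)/s)_+\to0$. The means of $\dot\Phi_L(0)$ and $\Delta_L(s)/s$ both tend to $2\pi$ as $L\to\infty$. This proves Eq. (18).

*Convergence.* Fix $\ell$. Replace the phase of each subtree at depth $\ell$ by its tangent line at $E$, and freeze the energy in the maps $\Psi$ above it. Call the resulting root phase $\Phi_L^{(\ell)}$. It is an almost surely continuous function of the top grains and of $K^\ell$ independent pairs of the kind above. Its finite-dimensional laws therefore converge as $L\to\infty$. Repeated use of Eq. (16) gives
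$$\limsup_{L\to\infty}\mathbb E|\Phi_L(s)-\Phi_L^{(\ell)}(s)|\le K^\ell\epsilon(sK^{-\ell}),$$
which tends to zero as $\ell\to\infty$. Hence $\Phi_L$ converges in finite-dimensional law to a nondecreasing process $\Phi$.

The argument gives the same limit if $E$ is replaced by any sequence $E_L\to E$. Taking $E_L=E+s_0/\nu_L$ shows that $\Phi$ is stationary.

*Properties of the limit.* Write $\Delta(s)=\Phi(s)-\Phi(0)$. By monotonicity and stationarity, $\dot\Phi(0)$ exists almost surely. By Eq. (18) it has the law of $2\pi\mathcal M_\infty$. For $s>0$, Fatou's lemma gives $\mathbb E\Delta(s)\le2\pi s=\mathbb E\int_0^s\dot\Phi$. Thus $\Phi$ is absolutely continuous and strictly increasing, and by Jensen's inequality
$$\mathbb E\Delta(s)=2\pi s,\qquad\mathbb E\Delta(s)^p\le Cs^p . \tag{19}$$

Monotone functions with a continuous limit converge locally uniformly. So the rescaled levels converge to
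$$\Xi=\{s:\Phi(s)\in\pi+2\pi\mathbb Z\},$$
and $e^{i\Phi}$ retains a bounded analytic extension to the upper half-plane. Since $|\Xi[0,s]-\Delta(s)/2\pi|\le1$, the intensity is one.

The recursion passes to the limit. We may therefore realize
$$\Phi(s)=\Psi\big(\Phi_1(s/K),\dots,\Phi_K(s/K)\big), \tag{20}$$
where $\Phi_1,\dots,\Phi_K$ now denote independent copies of $\Phi$, independent of $\Psi$. Finally, rotation invariance absorbs the constants $\vartheta$ and $\arg\rho$ of Eq. (9), as well as the value of $\varphi_0$ that marks a level. The law of $\Xi$ thus depends on $E$ and $W$ only through $T$.

## VIII. Level repulsion

Let $\mathcal N=\Xi[0,s]$ and $Q(s)=\mathbb E(\mathcal N-1)_+$. In Eq. (20), let $2\pi t$ be the increment of $-\varphi_0$ over $[0,s]$. By rotation invariance, the initial value of $\varphi_0$ is uniform and independent of $t$. Given $t$, both $\mathcal N$ and $\Delta(s)/2\pi$ lie between $\lfloor t\rfloor$ and $\lceil t\rceil$ and have mean $t$. Hence
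$$Q(s)=\mathbb E(\Delta(s)/2\pi-1)_+=O(s^p). \tag{21}$$

Condition on the inputs of Eq. (20), and order their increments as $\Delta_1\ge\Delta_2\ge\cdots$. The number $\mathcal N$ counts the passages through 1 of an eigenvalue of the matrix in Eq. (8), with $\varphi_0$ held at $2\arctan(E/W)$. By Lemma 3 it depends only on the endpoints of the input curve.

We may thus first raise $\varphi_1$ alone, with $n_1$ passages, and then raise the other phases, with $n_2$ passages. We have
$$(\mathcal N-1)_+\le(n_1-1)_++n_2\mathbf 1\{\mathcal N\ge2\}.$$
The first stage has one passage per period, at a uniform position. So $\mathbb E(n_1-1)_+=(\Delta_1/2\pi-1)_+$.

The last term has mean at most $C\Delta_1^p\Delta_2$. For $\Delta_1>1$ this follows from $\mathbb En_2\le C\Delta_2$. For $\Delta_1\le1$, note that each eigenphase advances by at most $\Delta_1$ in the first stage and by at most $\Delta_2$ in the second. Thus $n_2\le K+1$. Moreover, the term vanishes unless the matrix between the two stages has one eigenphase within $\Delta_2$ of zero and another within $\Delta_1$. Its eigenphases have the circular density, proportional to $\prod_{a<b}|e^{i\alpha_a}-e^{i\alpha_b}|^\beta$. The event therefore has probability $O(\Delta_2\Delta_1^{1+\beta})$.

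Now bound $\Delta_1^p\Delta_2$ by $\sum_{i\ne j}\Delta_i^p\Delta_j$ and average over the independent inputs. Eqs. (19) and (21) give
$$Q(s)\le KQ(s/K)+Cs^{1+p}.$$
Since $K^nQ(sK^{-n})\to0$, iteration yields $Q(s)=O(s^{1+p})$. This proves Theorem 3(a).

## IX. Level compressibility and the dimension $D_1$

Let $V(s)=\operatorname{Var}\Delta(s)$. On the event $\Delta(s)>4\pi$ we have $\Delta(s)^2\le C\mathcal N(\mathcal N-1)$. By Eq. (19) and the Minami bound, which passes to the limit, $V$ is finite and $V(s)=O(s^p)$ as $s\to0$.

In Eq. (20), let $\Theta_j(z)$ be the analytic extension of $e^{i\Phi_j(s/K)}$, and put
$$\hat u(z)=u(\Theta_1(z),\dots,\Theta_K(z)).$$
This function is analytic in the upper half-plane and has bounded imaginary part. By Lemma 3(iv) it is continuous up to the real axis. It is jointly stationary with $\Phi$. By Lemma 3(i),
$$\Delta(s)=\sum_j\big[\Phi_j(s/K)-\Phi_j(0)\big]+\delta(s),\qquad\delta(s)=-2\operatorname{Im}[\hat u(s)-\hat u(0)].$$

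By Lemma 3(ii), $\delta(s)$ has mean zero given the inputs. Therefore
$$V(s)=KV(s/K)+\sigma(s),\qquad\sigma(s)=\mathbb E\,\delta(s)^2=\mathbb E[\Delta(s)\delta(s)]. \tag{22}$$
The function $\sigma$ is nonnegative, bounded, continuous and $O(s^p)$ at zero. Iterating Eq. (22) gives
$$V(s)=4\pi^2s\,\chi(s)+O(1),\qquad\chi(s)=\frac1{4\pi^2}\sum_{n\in\mathbb Z}\frac{\sigma(K^ns)}{K^ns}. \tag{23}$$

The function $\chi$ is continuous and $\chi(Ks)=\chi(s)$. It is positive because $4\pi^2s\chi(s)\ge V(s)$, and $V(s)>0$ for small $s$ since $\mathcal M_\infty$ is not constant. The bound $|\Xi[0,s]-\Delta(s)/2\pi|\le1$ turns Eq. (23) into the variance formula of Theorem 3(b).

It remains to prove Eq. (7). By Eq. (23), this is the sum rule
$$\int_0^\infty\frac{\sigma(s)}{s^2}\,ds=8\pi^2\lambda . \tag{24}$$

Consider
$$R(z)=-2\,\mathbb E[\dot\Phi(0)\,\hat u(z)].$$
We know that $\dot\Phi(0)\in L^p$ and that $\hat u(z)$ has uniformly bounded moments of all orders. So $R$ is bounded and analytic in the upper half-plane, and continuous up to the real axis. Insert $\Delta(s)=\int_0^s\dot\Phi$ in Eq. (22) and use stationarity:
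$$\sigma(s)=\int_0^s\operatorname{Im}[R(t)-R(-t)]\,dt. \tag{25}$$

*The value at zero.* By the chain rule, $\dot\Phi(0)=K^{-1}\sum_jA_j\dot\Phi_j(0)$. Average first over the grain, using Lemma 3(iii), and then over the inputs. This gives
$$\operatorname{Re}R(0)=(-2)(2\pi)(-2\lambda)=8\pi\lambda .$$

*The value at infinity.* Since $\operatorname{Im}\hat u$ is bounded, $|\hat u'(z)|\le C/\operatorname{Im}z$. By stationarity and $\mathbb E\hat u=0$,
$$R(iy)=-\frac2s\,\mathbb E\int_0^s\dot\Phi(t)\,\hat u(t+iy)\,dt=-2\,\mathbb E\Big[\Big(\frac{\Delta(s)}s-2\pi\Big)\hat u(iy)\Big]+O(s/y).$$
By Eq. (23) the first term on the right is $O(s^{-1/2})$. Taking $s=\sqrt y$ shows that $R(iy)\to0$ as $y\to\infty$.

*The dispersion relation.* For a bounded analytic function, the conjugate Poisson formula reads
$$\operatorname{Re}[R(i\eta)-R(iy)]=\frac1\pi\int_{\mathbb R}\operatorname{Im}R(t)\Big[\frac t{t^2+\eta^2}-\frac t{t^2+y^2}\Big]dt .$$
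By Eq. (25) and an integration by parts, the right side equals
$$\frac1\pi\int_0^\infty\sigma(t)\Big[\frac{t^2-\eta^2}{(t^2+\eta^2)^2}-\frac{t^2-y^2}{(t^2+y^2)^2}\Big]dt .$$
Each fraction is at most $t^{-2}$ in modulus, and $\sigma(t)/t^2$ is integrable. Letting $\eta\to0$ and $y\to\infty$ gives $8\pi\lambda=\pi^{-1}\int_0^\infty\sigma(t)t^{-2}dt$. This is Eq. (24), and Theorem 3 is proved. ∎

## X. Discussion

Much of the structure proposed in Ref. [3] is exact in the model (2). This includes the RSB formula (6), the symmetry $I_m=I_{1-m}$, the end of the RSB solution at $\lambda=\frac12\ln K$, and, for $D>0$, the identities $D=D_1=2-\alpha_0$.

There are two differences. First, the RSB formula describes the root, whereas $D_1$ equals the spectral dimension at the boundary. Typical eigenfunctions are multifractal where the root is strictly inside its replica-symmetric phase. They are localized where $D_{\rm root}<1$. Second, the first-order transition that AIK conjectured at $\lambda=\ln K$ does not occur here. On that line $KI_{1/2}>Ke^{-\lambda}=1$ and $q_+<1$, so $D_{\rm root}$ is analytic across it.

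Eq. (7) also separates Eq. (1) from the earlier proposal $\chi=(1-D_2)/2$ of Chalker, Kravtsov and Lerner [14]. As the transition is approached, $\bar\chi\to1$, while $(1-D_2)/2$ cannot exceed $\frac12$.

The closest earlier works are Refs. [7, 8]. They predicted the three regimes at the root and the position-dependent multifractality from sigma-model recursions for averaged moments. Scattering models on the Cayley tree were used earlier to study the localization transition [15]. Our description of levels by a phase function follows the practice in one dimension [16].

Earlier rigorous results concern different settings:

* delocalization and mobility edges on the infinite tree [17];
* non-ergodic eigenvectors in the Rosenzweig–Porter model, whose coupling depends on $N$ [18];
* intermediate level statistics in one-dimensional models with size-dependent parameters [16];
* multifractality for point scatterers [19];
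* an intermediate phase of the $H^{2|2}$ model on finite trees [20].

For the Lax-matrix ensembles [21] that motivated Eq. (1), $\chi$ is known exactly. As far as we know, their $D_1$ has been obtained only perturbatively or numerically.

Our proofs use the rotation invariance of the Cauchy ensemble, and they do not cover Gaussian grains of fixed size. They also use the extensive boundary of the tree, so they say nothing about random regular graphs. We have not determined whether the log-periodic function $\chi(s)$ is constant.

## XI. Conclusion

A Cayley tree of Cauchy grains has an ergodic transition at $KT=e^{2/\beta}$. For $KT<e^{2/\beta}$ typical states are localized and the levels are Poissonian. For $KT>e^{2/\beta}$ typical states are multifractal, with the spectrum determined by Eq. (3), and the levels have critical statistics with $\bar\chi=1-D_1$.

## Appendix A: Proof of Lemma 1

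By rotation invariance, the joint law of $\varphi_0$ and the ratios does not depend on $\varphi_1,\dots,\varphi_K$. It is also invariant under shifts of $\varphi_0$. Hence $\varphi_0$ is uniform and independent of the ratios, and we may take $\theta_j=0$ for $j\ge1$.

Let $B$ be the block of $h$ on the sites $1,\dots,K$, and let $b$ be the column joining it to site 0. The solution is unique and is given by
$$\psi=(1,y),\qquad y=-B^{-1}b,\qquad\theta_0=h_{00}-y^*By .$$
The ratios are $|y_j|^2/(1+\theta_0^2)$. The change of variables is $dh=|\det B|^\beta\,d\theta_0\,dy\,dB$.

The logarithm of the density is Lipschitz in $\theta_0$ (Appendix C), so the conditional law of $y$ is continuous in $\theta_0$. By independence, we may compute the law of the ratios at $\theta_0=0$.

There $h=M^*BM$ with $M=(-y,\,1_K)$. Its nonzero eigenvalues are those of
$$B'=(1+yy^*)^{1/2}B\,(1+yy^*)^{1/2}.$$
We have $dB'=(1+|y|^2)^{\beta(K-1)/2+1}dB$ and $\det B'=(1+|y|^2)\det B$. Integrating over $B'$ leaves a density for $y$ proportional to
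$$(1+|y|^2)^{-\beta K/2-(\beta/2+1)} .$$
This is the law of $\zeta/\sqrt{\gamma_0}$, where $\zeta$ has density proportional to $e^{-|\zeta|^2}$ on $\mathbb R^{\beta K}$ and $\gamma_0$ has shape $\beta/2+1$. Finally, the $|\zeta_j|^2$ are independent Gamma variables of shape $\beta/2$. ∎

## Appendix B: Proof of Lemma 3

(i) Write $\mathcal D=\det(1-U\operatorname{diag}(\Theta_0,\Theta))=d_0(\Theta)+\Theta_0d_1(\Theta)$. On the torus, unitarity gives $\mathcal D=\det(-U)\,\Theta_0\prod_j\Theta_j\,\bar{\mathcal D}$. Hence
$$Y=-d_1/d_0=\text{const}\cdot\prod_j\Theta_j\cdot\bar d_0/d_0 .$$
The polynomial $d$ is proportional to $d_0(1-\rho Y)$. The right side of Eq. (9) is $e^{i\vartheta}\,Y\,\overline{(1-\rho Y)}/(1-\rho Y)$. Thus $e^{i\Psi}=\text{const}\cdot\prod_j\Theta_j\cdot\bar d/d$.

By first-order perturbation theory, the eigenphase in Eq. (8) has gradient $(|v_a|^2/|v|^2)_a$. So $-\partial\varphi_0/\partial\varphi_j=|v_j|^2/|v_0|^2$, and $\partial_j\Psi=A_j$.

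(ii) The polynomial $d$ is affine in each variable and has no zeros in the open polydisc. Wherever $d\neq0$ in the closed polydisc, we can therefore write
$$d=d|_{\Theta_j=0}\cdot(1-r_j\Theta_j),\qquad|r_j|\le1,$$
where $r_j$ depends on the other coordinates. By rotation invariance in the coordinate $j$, the argument of $r_j$ is uniform and independent of $|r_j|$ and $d|_{\Theta_j=0}$.

Switching the coordinates on one at a time writes $u(\Theta)$ as a sum of $K$ terms of the form $\ln(1-r\Theta_j)$. Each has mean zero, imaginary part at most $\pi/2$ in modulus, and uniformly bounded moments.

(iii) By (i), $A_j=(1-|r_j|^2)/|1-r_j\Theta_j|^2$ is a Poisson kernel, and $|r_j|<1$ almost surely since $A_j>0$. Averaging over $\arg r_j$ gives
$$\langle A_j\rangle=1,\qquad\langle A_j\ln|1-r_j\Theta_j|\rangle=\ln(1-|r_j|^2)=\langle\ln A_j\rangle .$$
By (ii), the remaining term $\operatorname{Re}u|_{\Theta_j=0}$ has mean zero. Hence $\mathbb E[A_j\operatorname{Re}u]=\mathbb E\ln A_j=-2\lambda$.

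(iv) The zero set $\mathcal Z$ of $d$ on the torus is real algebraic. Suppose its dimension is at least $K-1$. Then for some $j$ it meets a positive measure of the circles in direction $j$. On each such circle either $d\equiv0$, or $|r_j|=1$ and so $A_j=0$. By Lemma 1 and Fubini's theorem this has probability zero. Thus $\dim\mathcal Z\le K-2$ almost surely.

A monotone curve is locally rectifiable, so almost all of its translates miss such a set. The law of $\mathcal Z$ is translation invariant, and the claim follows by Fubini's theorem. ∎

## Appendix C: Standard estimates

*Simple spectrum.* Consider the resultant of the characteristic polynomials of $H$ and of $H$ with one site removed. It is a polynomial in the matrix entries, and it suffices to show that it is not identically zero. Let the off-diagonal entries form a spanning tree, and take the diagonal entries far apart. Each eigenfunction is then close to a single site. By perturbation theory along the unique paths from that site, it vanishes nowhere.

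*Density of levels.* We use Lloyd's argument [22]. Replace $U_x$ by $\zeta U_x$ with $|\zeta|\le1$. For $\operatorname{Im}z>0$ the resolvent is bounded and analytic in $|\zeta|<1$, and its law is the same for all $|\zeta|=1$. The point $\zeta=0$ corresponds to $h_x=-i$. Hence $\mathbb E\,G(z)=(H_0-z-iW)^{-1}$. The bonds are disjoint, so
$$\nu(E)=\frac W\pi\Big[\frac1{|\xi|^2}+\frac1{K-1}\Big(\frac1{|\xi-1|^2}+\frac1{|\xi+1|^2}\Big)\Big].$$
The first bound in Eq. (5) follows from the same formula for $\mathbb E\,G$.

*Minami bound.* For two sites $a\ne b$, consider the determinant of the $2\times2$ block of $\operatorname{Im}G(z)$ on these sites. Its Lebesgue integral over $H_{aa}$ and $H_{bb}$ is at most $\pi^2$ [23]. Summed over pairs of sites, this gives the second bound in Eq. (5), provided that any two diagonal entries have a bounded joint density given all other entries. That holds here, because
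$$|\partial_{h_{aa}}\ln\det(1+h^2)|=2\,|[h(1+h^2)^{-1}]_{aa}|\le1,$$
and a probability density with Lipschitz logarithm is bounded.
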